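\documentclass{scrartcl}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{hyperref}
\newcommand{\bbbr}{\mathbb{R}}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\Jdx}{\mathcal{J}}
\newcommand{\ctI}{\mathcal{T}_{\Idx}}
\newcommand{\ctII}{\mathcal{T}_{\Idx\times\Idx}}
\newcommand{\lfII}{\mathcal{L}_{\Idx\times\Idx}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\sons}{\operatorname{sons}}
\newcommand{\desc}{\operatorname{desc}}
\newcommand{\level}{\operatorname{level}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Csp}{C_\text{sp}}
\newcommand{\Wmm}{W_\text{mm}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\emph{Proof.}}{\hfill$\Box$\par\medskip}
\allowdisplaybreaks
\title{Complexity estimates for hierarchical matrix algorithms
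  without a sparsity assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
  The known complexity estimates for the multiplication and LR
  factorization of hierarchical matrices ($\mathcal{H}$-matrices) are
  stated in terms of the depth and the sparsity constant of the block
  tree. We ask what these operations cost on a \emph{given} tree,
  sparse or not.

  For every symmetric block tree whose leaf clusters are not larger
  than the local rank $k$, we define a weighted number $\Phi$ of
  triangles of blocks. Randomized algorithms compute the product and,
  barring zero pivots, the LR factorization in $\Ord(k^2\Phi)$
  operations, with one quasi-optimal truncation per block. Measured by
  the size of the submatrices involved in its steps, the factorization
  is exactly one third of the multiplication.

  If the leaf clusters have size comparable to $k$ and at least eight,
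  the estimate is sharp for each individual tree in the following
  sense: any blockwise quasi-optimal algorithm for either task yields,
  in a limit, entries of a sparse matrix product that require
  $\Omega(k^2\Phi)$ multiplications in subtraction-free arithmetic.

  For leaves of this size, $S$ units of storage imply $\Ord(S^{3/2})$
  operations. Every set of $n$ points in fixed dimension, however
  strongly graded, has a block tree for the minimum-diameter
  admissibility condition on which $\Ord(k^2 n\log^2 n)$ operations
  suffice. The standard algorithms can take $kn^2/2$ operations on the
  same tree.
\end{abstract}

\section{Introduction}

An $\mathcal{H}$-matrix \cite{HA99,GRHA03} represents a dense
$n\times n$ matrix by submatrices of rank $k$ that are arranged in a
block tree. Products and triangular factors can be approximated in the
same format. The analysis of these operations rests on the depth $p$
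of the tree and on its sparsity constant $\Csp$, the maximal number of
blocks sharing a row or column cluster. The best estimate for general
trees that we are aware of is
\begin{equation}\label{eq:known}
  \Ord\bigl(\Csp^2 (p+1)^2 k^2 n\bigr) \quad\text{operations,}
\end{equation}
proved by B\"orm for the standard algorithms \cite{BO19} and for
accumulated updates \cite{BO17}. The two parameters can be in conflict.
Geometric clustering keeps $\Csp$ bounded, but its depth depends on the
smallest mesh width \cite{GRHALE04}. Clustering by cardinality keeps
the depth logarithmic, but gives no control of $\Csp$.

For almost arbitrary block trees, \cite{BO19} also shows that the LR
factorization, the inversion of the factors, and their multiplication
together cost no more than one matrix multiplication. The ratio of one
third known from dense matrices is considered out of reach there,
because the algorithms lack symmetry. The multiplication thus serves as
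the yardstick on every tree, and this raises our question: \emph{what
does it have to cost on a given block tree, and how much of this cost
does the factorization need?}

The product tree of \cite{BO19} consists of the triples $(t,s,r)$ of
clusters for which $(t,s)$ and $(s,r)$ are blocks. These are paths of
length two in the graph formed by the blocks. We show that only the
\emph{triangles} of this graph matter, i.e., the triples for which
$(t,r)$ is a block as well. We consider symmetric block trees with leaf
clusters of size at most $k$, and we count their triangles with
suitable weights to obtain a number $\Phi$.

Our first goal is to compute the product and, if no pivot vanishes, the
LR factorization by randomized algorithms in $\Ord(k^2\Phi)$
operations. The set of triangles is invariant under permutations, and
this restores the ratio of one third for the total size of the
submatrices involved (Theorem~\ref{th:work}). We do not claim this
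exact ratio for the floating-point operations.

Our second goal is a converse for leaf clusters of size comparable to
$k$ and at least eight. For every tree and every compatible ordering,
both tasks contain a sparse matrix product with $\Omega(k^2\Phi)$ terms
as a limiting case (Theorems~\ref{th:reduction} and \ref{th:lower}).
An algorithm that is asymptotically faster on some family of trees
would therefore have to beat all subtraction-free methods for these
products. This is not an unconditional lower bound, and Strassen-type
methods are indeed known to accelerate block low-rank factorizations
\cite{JEMAPERO19}.

Finally, we estimate $\Phi$. The factor $\Csp(p+1)$ in
(\ref{eq:known}) can be replaced by the largest \emph{average} number
of blocks per row in a principal submatrix. For leaf clusters of size
comparable to $k$, the work is $\Ord(S^{3/2})$ if the matrix requires
$S$ units of storage (Theorem~\ref{th:density}). For arbitrary point
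sets in fixed dimension, clustered along a Hilbert curve and with the
minimum-diameter admissibility condition, it is
$\Ord(k^2n\log^2n)$, although $\Csp$ may be of order $n/k$
(Theorem~\ref{th:points}).

Several ingredients are known. Descending until one of three blocks is
a leaf is a common way to write the multiplication \cite{BOCHKR19}.
Normally the remaining product is then subdivided further. D\"olz,
Harbrecht and Multerer \cite{DOHAMU19} instead compress every block of
the product once, using matrix-vector products. Our multiplication is a
rearrangement of their method, which was analyzed for sparse trees.
Postponed updates in factorizations appear in \cite{BO17,BOCHKR19}, and
randomized compression of Schur complements in flat block formats in
\cite{BOZATUKE21}. We use the sketches of \cite{TRYUUDCE17}, and we
adapt the argument of Chiba and Nishizeki \cite{CHNI85} for counting
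triangles. That arbitrary point sets admit separated pairs of total
size $\Ord(n\log n)$ is known in computational geometry \cite{ABHA12}.
To our knowledge, the estimates by $\Phi$ in both directions and their
consequences for the arithmetic are new.

\section{Definitions}

Let $\Idx=[1:n]$ and $k\in\mathbb{N}$.

\begin{definition}[Cluster tree]
A \emph{cluster tree} $\ctI$ is a tree whose nodes $t$, the
\emph{clusters}, carry non-empty intervals $\hat t\subseteq\Idx$. The
root carries $\Idx$. Each cluster is a leaf or has at least two sons,
whose intervals partition its own. We require
\begin{equation*}
  m\leq|\hat t|\leq k \qquad\text{for all leaves } t
\end{equation*}
with an integer $m\geq 1$. The root has level zero, and the largest
level is denoted by $p$. We write $t<s$ if all of $\hat t$ precedes all
of $\hat s$.
\end{definition}

\begin{definition}[Symmetric block tree]
A \emph{block tree} $\ctII$ consists of pairs of clusters, the
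\emph{blocks}. Its root is the pair of roots. A block $(t,s)$ is a
leaf, or both $t$ and $s$ have sons and
$\sons(t,s)=\sons(t)\times\sons(s)$. The set of leaves is $\lfII$.
Throughout, we assume that $(s,t)$ is a block whenever $(t,s)$ is, and
that $(t,t)$ is a leaf only if $t$ is.
\end{definition}

The clusters of a block are on the same level, so they are equal or
disjoint. Every pair $(t,t)$ is a block. We write
$G|_b:=G|_{\hat t\times\hat s}$ for $b=(t,s)$, and $\desc(b)$ for the
set of descendants of $b$, including $b$.

A matrix $G\in\bbbr^{\Idx\times\Idx}$ is an
\emph{$\mathcal{H}$-matrix} if $G|_b$ has rank at most $k$ for all
$b\in\lfII$. We store $G|_b=A_{G,b}B_{G,b}^*$ with factors of $k$
columns. This covers the usual nearfield blocks, since one of their
clusters is a leaf. The \emph{weight} of a block is
\begin{equation*}
  w(t,s) := \sum_{(t',s')\in\desc(t,s)\cap\lfII}(|\hat t'|+|\hat s'|)
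  \geq |\hat t|+|\hat s|,
\end{equation*}
and $w$ without arguments denotes the weight of the root. An
$\mathcal{H}$-matrix thus takes $S:=kw$ units of storage.

\begin{definition}[Triangles]
A triple $(t,s,r)$ of clusters is a \emph{triangle} if $(t,s)$,
$(s,r)$ and $(t,r)$ are blocks. It is \emph{terminal} if at least one
of these blocks is a leaf. The set of terminal triangles is denoted by
$\Delta$, and we let
\begin{equation*}
  \Phi := \sum_{(t,s,r)\in\Delta} w(t,s).
\end{equation*}
\end{definition}

\begin{lemma}[Terminal triangles]\label{le:triangles}
\begin{enumerate}
  \item The set $\Delta$ is invariant under permutations of the three
    clusters. The sets $\hat t\times\hat s\times\hat r$ with
    $(t,s,r)\in\Delta$ partition $\Idx^3$. There are at most
    $2|\Delta|$ triangles.
  \item We have $(t,t,r)\in\Delta$ if and only if $(t,r)\in\lfII$.
  \item For $b\in\lfII$, the clusters $r$ of the triangles
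    $(t,s,r)\in\Delta$ with $b\in\desc(t,s)$ partition $\Idx$.
\end{enumerate}
\end{lemma}
\begin{proof}
The invariance follows from the symmetry of $\ctII$. The fathers of the
clusters of a triangle on a positive level form a non-terminal
triangle. Conversely, if $(t,s,r)$ is a non-terminal triangle, all
elements of $\sons(t)\times\sons(s)\times\sons(r)$ are triangles. The
triangles therefore form a tree with leaves $\Delta$, in which every
inner node is partitioned into at least eight sons. This proves the
first statement.

If $(t,r)$ is a block and $(t,t)$ is a leaf, then $t$ is a leaf, and so
is $(t,r)$. This gives the second statement. For the third, we fix an
entry $(i,j)$ of $b$. The blocks containing it are those with $b$ as a
descendant, so it suffices to restrict the partition of $\Idx^3$ to
$\{i\}\times\{j\}\times\Idx$.
\end{proof}

Let $\mu(b)\geq1$ be the number of triangles in the third statement.
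Exchanging the sums yields
\begin{equation}\label{eq:Phi_mu}
  \Phi=\sum_{b\in\lfII}\mu(b)\,w(b)\geq w.
\end{equation}
The \emph{volume} of a triangle is
$v(t,s,r):=w(t,s)+w(s,r)+w(t,r)$. It is invariant under permutations,
and the volumes of the terminal triangles add up to $3\Phi$.

\section{\texorpdfstring{Basic operations with sketched
  $\mathcal{H}$-matrices}{Basic operations with sketched H-matrices}}

We count arithmetic operations with real numbers, and drawing a normal
random number counts as one operation. As in \cite{BO19}, the QR
factorization and the singular value decomposition of an $a\times b$
matrix are assumed to take $\Ord(ab\min\{a,b\})$ operations. We use the
Frobenius norm, and $e_k(T)$ is the distance of a matrix $T$ from the
matrices of rank at most $k$.

Working leaf by leaf, we can multiply $G|_{\hat t\times\hat s}$ or its
adjoint by $\Ord(k)$ vectors in $\Ord(k^2w(t,s))$ operations. The same
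bound holds for forward substitution if $t=s$ and the matrix is
triangular, cf.\ \cite{BO19}.

\paragraph{Sketches}
Let $b=(t,r)\in\lfII$ and $T\in\bbbr^{\hat t\times\hat r}$. If both
clusters have more than $4k+3$ indices, the \emph{sketch} of $T$ is the
pair
\begin{equation*}
  T\Omega_b,\quad \Psi_b^*T,\qquad\text{where }
  \Omega_b\in\bbbr^{\hat r\times(2k+1)},\
  \Psi_b\in\bbbr^{\hat t\times(4k+3)}.
\end{equation*}
These \emph{test matrices} have independent standard normal entries and
are drawn independently for each leaf. Otherwise, the sketch is $T$
itself, which we regard as the product of $T$ with an identity test
matrix on its shorter side. In both cases, the sketch is linear in $T$.

\begin{lemma}[Recovery]\label{le:recover}
Let $T$ be independent of the test matrices of $b$. From its sketch we
can compute, in $\Ord(k^2w(b))$ operations, a factorized matrix
$\widetilde T$ of rank at most $k$ with
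\begin{equation*}
  \mathbb{E}\bigl[\|T-\widetilde T\|^2\bigm| T\bigr]\leq 25\,e_k(T)^2.
\end{equation*}
\end{lemma}
\begin{proof}
If the sketch is $T$, we truncate its singular value decomposition.
Otherwise, let $Q$ be the orthonormal factor of a thin QR factorization
of $T\Omega_b$, and let $\widehat T:=Q(\Psi_b^*Q)^\dagger\Psi_b^*T$.
For our sketch sizes and fixed $T$,
\cite[Theorem~4.3 and (4.6)]{TRYUUDCE17} states that
$\mathbb{E}\|T-\widehat T\|^2\leq4e_k(T)^2$. We take for $\widetilde T$
a best rank-$k$ approximation of $\widehat T$ and find
\begin{equation*}
  \|T-\widetilde T\|\leq\|T-\widehat T\|+e_k(\widehat T)
  \leq 2\|T-\widehat T\|+e_k(T).
\end{equation*}
Minkowski's inequality gives the estimate. Every matrix that has to be
factorized has $\Ord(k)$ rows or columns.
\end{proof}

\paragraph{Adding a product}
Assume that we keep a sketch for each leaf. For $(t,s,r)\in\Delta$, the
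procedure ``addproduct($\alpha,t,s,r,X,Y$)'' adds
$\alpha X|_{\hat t\times\hat s}Y|_{\hat s\times\hat r}$ to the matrices
sketched in the leaves below $(t,r)$.

If $(t,s)$ is a leaf, the product is $AB^*$ with
$A:=\alpha A_{X,(t,s)}$ and
$B:=Y|_{\hat s\times\hat r}^*B_{X,(t,s)}$. For each leaf
$b'=(t',r')\in\desc(t,r)$, we apply $A|_{\hat t'}B|_{\hat r'}^*$ in
factorized form to the test matrices of $b'$, which takes
$\Ord(k^2w(b'))$ operations. If $(s,r)$ is a leaf, we proceed in the
same way with the adjoint product.

In the remaining case, $b=(t,r)$ is a leaf, and we evaluate
\begin{equation*}
  X|_{\hat t\times\hat s}\bigl(Y|_{\hat s\times\hat r}\Omega_b\bigr)
  \quad\text{and}\quad
  \bigl(\Psi_b^*X|_{\hat t\times\hat s}\bigr)Y|_{\hat s\times\hat r},
\end{equation*}
or only one of them if the test matrix is an identity. Here we depart
from the standard algorithm, which would split $b$ and continue the
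recursion.

In all cases, ``addproduct'' is exact and takes $\Ord(k^2v(t,s,r))$
operations.

\paragraph{Multiplication}
To approximate $Z+XY$, we sketch the leaves of $Z$, call
``addproduct($1,t,s,r,X,Y$)'' for all $(t,s,r)\in\Delta$, and apply
Lemma~\ref{le:recover} to each leaf. By Lemma~\ref{le:triangles}, the
matrix sketched in a leaf $b$ is finally $(Z+XY)|_b$. The result
$\widetilde Z$ therefore satisfies
\begin{equation}\label{eq:error_mul}
  \mathbb{E}\|(Z+XY-\widetilde Z)|_b\|^2\leq25\,e_k((Z+XY)|_b)^2
  \qquad\text{for all } b\in\lfII.
\end{equation}

\section{\texorpdfstring{Algorithms for triangular
  $\mathcal{H}$-matrices}{Algorithms for triangular H-matrices}}

We look for $\mathcal{H}$-matrices $L$ and $R$ with $G\approx LR$,
where $L$ is lower triangular with unit diagonal and $R$ is upper
triangular. For a leaf $b=(t,r)$, we define
\begin{equation}\label{eq:schur}
  \Jdx_b:=\{j\in\Idx : j<\min(\hat t\cup\hat r)\},\qquad
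  T_b:=G|_b-L|_{\hat t\times\Jdx_b}R|_{\Jdx_b\times\hat r}.
\end{equation}
This is a block of a Schur complement formed with the computed factors.
The triangular structure implies
\begin{equation}\label{eq:residual}
  (G-LR)|_b=T_b-\begin{cases}
    L|_b\,R|_{\hat r\times\hat r}&\text{ if } r\leq t,\\
    L|_{\hat t\times\hat t}\,R|_b&\text{ if } t<r.
  \end{cases}
\end{equation}

Our algorithm first sketches the leaves of $G$. It then calls the
procedure in Figure~\ref{fi:lr} with the root cluster as $t$, as $r$,
and as the only element of $\Sigma$. By induction, $\Sigma$ is always
the set of clusters $s$ for which $(t,s,r)$ is a triangle. We do not
pivot, and the algorithm stops if it meets a zero pivot.

\begin{figure}
  \begin{tabbing}
    \textbf{procedure} lrsketch($t$, $r$, $\Sigma$);\\
    \textbf{for} $s\in\Sigma$ with $(t,s,r)\in\Delta$, $s<t$ and $s<r$
      \textbf{do}\\
    \quad\= addproduct($-1$, $t$, $s$, $r$, $L$, $R$);\\
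    \textbf{if} $b=(t,r)\notin\lfII$ \textbf{then begin}\\
    \> $\Sigma'\gets\bigcup\{\sons(s) : s\in\Sigma,\
         (t,s,r)\notin\Delta\}$;\\
    \> \textbf{for} $(t',r')\in\sons(b)$ in lexicographic order
       \textbf{do} lrsketch($t'$, $r'$, $\Sigma'$)\\
    \textbf{end else if} $t=r$ \textbf{then}\\
    \> Factorize the matrix stored in $b$ to obtain $L|_b$ and $R|_b$\\
    \textbf{else begin}\\
    \> Recover $\widetilde T_b=AB^*$ from the sketch in $b$;\\
    \> \textbf{if} $r<t$ \textbf{then}
       $A_{L,b}\gets A$,\quad
       $B_{L,b}\gets (R|_{\hat r\times\hat r}^*)^{-1}B$\\
    \> \textbf{else}
       $A_{R,b}\gets (L|_{\hat t\times\hat t})^{-1}A$,\quad
       $B_{R,b}\gets B$\\
    \textbf{end}
  \end{tabbing}
  \caption{LR factorization with one truncation per block}
  \label{fi:lr}
\end{figure}

\begin{lemma}[LR factorization]\label{le:lr}
The algorithm uses only parts of $L$ and $R$ that have already been
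computed. When it finishes a leaf $b$, the sketch in $b$ is that of
$T_b$. If no zero pivot occurs, $G-LR$ vanishes in the diagonal leaves
and equals $T_b-\widetilde T_b$ in the others. For each off-diagonal
leaf that is reached, we have
\begin{equation}\label{eq:error_lr}
  \mathbb{E}\|T_b-\widetilde T_b\|^2\leq25\,e_k(T_b)^2,
\end{equation}
conditionally on the test matrices of the earlier leaves.
\end{lemma}
\begin{proof}
Let $(t_1,r_1)\neq(t_2,r_2)$ be blocks on the same level with
$t_1\leq t_2$ and $r_1\leq r_2$. They descend from two different sons
of a common block, and these sons satisfy the same inequalities. Hence
$(t_1,r_1)$ is completed before $(t_2,r_2)$ is entered. While treating
$(t,r)$, we use $(t,s)$ and $(s,r)$ with $s<t$ and $s<r$, and the
diagonal block of the smaller of $t$ and $r$ if $t\neq r$. All of these
are therefore available.

Let now $b=(t',r')$ be a leaf. By Lemma~\ref{le:triangles}, the middle
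clusters $s$ of the triangles $(t,s,r)\in\Delta$ with $b\in\desc(t,r)$
partition $\Idx$. Those with $s<t$ and $s<r$ are contained in $\Jdx_b$.
Conversely, let $j\in\Jdx_b\cap\hat s$. Then $s\leq t$ and $s\leq r$.
If $s$ were equal to $t$ or $r$, the second part of
Lemma~\ref{le:triangles} would make $(t,r)$ a leaf, so that $(t,r)=b$
and $j\in\hat t'\cup\hat r'$. This contradicts $j\in\Jdx_b$. The
updates applied to $b$ thus add up to the product in (\ref{eq:schur}),
and (\ref{eq:residual}) gives the formula for $G-LR$.

The factors in a leaf depend only on $G$, on the test matrices of this
leaf, and on earlier leaves. Hence $T_b$ is a function of $G$ and the
test matrices of the leaves preceding $b$, and Lemma~\ref{le:recover}
applies.
\end{proof}

In particular, if $G$ is invertible and its exact factors are
$\mathcal{H}$-matrices, the algorithm almost surely finds them: by
induction and (\ref{eq:residual}), every $T_b$ has rank at most $k$.

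\section{Complexity estimates for multiplication and factorization}

The \emph{volume} of a step is the total weight of the submatrices it
involves, where a triangular factor counts as half of its block. A call
of ``addproduct'' has volume $v(t,s,r)$. The substitution for an
off-diagonal leaf $(t,r)$ has volume $w(t,r)+w(u,u)/2$ with
$u=\min\{t,r\}$. Factorizing a diagonal leaf $(t,t)$ has volume
$w(t,t)$. The initial sketching and the recovery are needed in both
algorithms and are counted separately.

\begin{theorem}[Combined complexity]\label{th:work}
The steps of the multiplication have total volume $3\Phi$. Those of the
LR factorization, if it meets no zero pivot, have total volume $\Phi$.
Both algorithms take $\Ord(k^2\Phi)$ operations, with a constant that
does not depend on the trees.
\end{theorem}
\begin{proof}
The multiplication performs one step for each terminal triangle. For
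the factorization, we split $\Delta$ into orbits under permutations and
show that it spends one third of the volume of each orbit.

\emph{Case 1:} The three clusters are different. The orbit has six
elements, and ``addproduct'' is called for the two that have the
smallest cluster in the middle.

\emph{Case 2:} The clusters are $u,u,t$ with $t\neq u$, so $(u,t)$ is a
leaf. The orbit has three elements of volume $w(u,u)+2w(u,t)$. If
$t<u$, ``addproduct'' is called for $(u,t,u)$ only. If $u<t$, it is not
called, and the substitutions for $(t,u)$ and $(u,t)$ together have
exactly this volume.

\emph{Case 3:} The orbit consists of $(t,t,t)$ with a leaf $t$. Its
volume is $3w(t,t)$, and factorizing $(t,t)$ has volume $w(t,t)$.

By Lemma~\ref{le:triangles}, each step of the factorization has been
counted once. Every step takes $\Ord(k^2)$ operations per unit of
volume. Sketching and recovery take $\Ord(k^2w)$ operations, and
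enumerating the triangles takes $\Ord(|\Delta|)$. Both $w$ and
$|\Delta|$ are bounded by $\Phi$.
\end{proof}

\begin{remark}[Inversion]
The same traversal solves $LX=Y$ approximately. We sketch $Y$, subtract
$L|_{\hat t\times\hat s}X|_{\hat s\times\hat r}$ for the terminal
triangles with $s<t$, and finish each leaf $(t,r)$ by a recovery and a
substitution with $L|_{\hat t\times\hat t}$. The substitution is
charged to the triangle $(t,t,r)$. Reversing the order of the indices
handles $RX=Y$. Two such solves approximate $R^{-1}L^{-1}$ in
$\Ord(k^2\Phi)$ operations.
\end{remark}

For the comparison with the standard algorithm, and for the next
section, we need to know that the triangles with a leaf in the first
position carry a fixed share of $\Phi$.

\begin{lemma}[Leaves in the first position]\label{le:Phi0}
Let $\Delta_0:=\{(t,s,r)\in\Delta : (t,s)\in\lfII\}$. We have
\begin{equation*}
  \Phi_0:=\sum_{(t,s,r)\in\Delta_0}w(s,r)\geq\Phi/4.
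\end{equation*}
\end{lemma}
\begin{proof}
Each terminal triangle has a cyclic permutation in $\Delta_0$, so the
volumes in $\Delta_0$ add up to at least $\Phi$. For
$(t,s,r)\in\Delta_0$, we have
$w(t,s)=|\hat t|+|\hat s|\leq w(t,r)+w(s,r)$ and therefore
$v(t,s,r)\leq2w(t,r)+2w(s,r)$. Since $\Delta_0$ is invariant under
exchanging $t$ and $s$, the right-hand sides add up to $4\Phi_0$.
\end{proof}

Every $(t,s,r)\in\Delta_0$ is a leaf of the product tree of
\cite{BO19}. At this leaf, the standard algorithm multiplies
$Y|_{\hat s\times\hat r}^*$ by at least $m$ vectors, and each vector is
charged with at least $m\,w(s,r)$ operations. Its work therefore
satisfies $\Wmm\geq m^2\Phi/4$. If $m$ is comparable to $k$, our bound
never exceeds $\Wmm$ by more than a constant factor.

\section{Lower bounds}

To show that $\Phi$ belongs to the problem and not merely to our
algorithms, we have to specify what an algorithm should deliver.

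\begin{definition}[Quasi-optimality]
Let $C\geq1$. An $\mathcal{H}$-matrix $Z$ is a \emph{$C$-quasi-optimal
product} of $X$ and $Y$ if $\|(XY-Z)|_b\|\leq Ce_k((XY)|_b)$ for all
$b\in\lfII$. Triangular $\mathcal{H}$-matrices $L$ and $R$ as above are
a \emph{$C$-quasi-optimal factorization} of $G$ if
$\|(G-LR)|_b\|\leq Ce_k(T_b)$ for all $b\in\lfII$, with $T_b$ given by
(\ref{eq:schur}).
\end{definition}

The constant $C$ may depend on the tree in any way. By
(\ref{eq:error_mul}), (\ref{eq:error_lr}) and Markov's inequality, the
probability that one of our algorithms returns a result violating this
condition is at most $25|\lfII|/C^2$.

\paragraph{A sparse pattern}
In this section, we assume $m\geq8$ and let
$\kappa:=\lfloor m/4\rfloor\geq2$. We construct pairwise disjoint sets
$E_t\subseteq\hat t$ of $\kappa$ indices, one for every cluster.

To each non-leaf cluster $u$ we assign the last leaf of its first son.
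This assignment is injective, since $u$ is the father of the largest
cluster ending with this leaf. In each leaf $t$ we choose two disjoint
sets of $\kappa$ indices. The first is $E_t$, and the second is $E_u$
if $t$ is assigned to $u$. We define
\begin{equation*}
  \lambda(i):=\begin{cases}
    \level(t)&\text{ if } i\in E_t \text{ for a cluster } t,\\
    p+1&\text{ otherwise},
  \end{cases}\qquad
  F_t:=\{i\in\hat t : \lambda(i)\leq\level(t)\}.
\end{equation*}
The set $F_t$ consists of $E_t$ and of the sets $E_u\subseteq\hat t$
with proper ancestors $u$ of $t$. The leaf assigned to such an ancestor
must be the last leaf of $t$. Hence there is at most one of them, and
$|F_t|\leq2\kappa$. Our patterns are
\begin{equation*}
  M:=\bigcup_{(t,r)\in\lfII}F_t\times\hat r,\qquad
  M^*:=\{(j,i) : (i,j)\in M\},\qquad P:=M\cup M^*.
\end{equation*}
Within a leaf $(t,r)$, the pattern $P$ consists of the rows $F_t$ and
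the columns $F_r$. A matrix supported in $P$ therefore has rank at most
$4\kappa\leq k$ in each leaf. It is an $\mathcal{H}$-matrix whose
factors can be filled with its own entries, zeros and ones. A similar
multiscale pattern is used for incomplete Cholesky factorizations in
\cite{SCSUOW21}.

\begin{lemma}[Triangles of indices]\label{le:count}
There are at least $3\kappa^2\Phi/64$ triples $(i,j,l)$ of three
different indices with $(i,j),(j,l),(i,l)\in P$. Exactly one third of
these triples satisfy $j<i$ and $j<l$.
\end{lemma}
\begin{proof}
For every block $(t,r)$ we have $E_t\times\hat r\subseteq M$, since the
leaves below $(t,r)$ are at least on the level of $t$.

Let $(t,s,r)\in\Delta_0$, and let $(s',r')\in\desc(s,r)$ be a leaf. We
consider the triples in $E_t\times E_{s'}\times\hat r'$ if
$|\hat s'|\leq|\hat r'|$, and those in $E_t\times\hat s'\times E_{r'}$
otherwise. Since $(t,s)$, $(t,r)$ and $(s',r')$ are blocks, all three
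pairs of such a triple lie in $P$. The number of these triples with
different indices is at least
\begin{equation*}
  \kappa(\kappa-1)\bigl(\max\{|\hat s'|,|\hat r'|\}-2\bigr)
  \geq\tfrac{3}{16}\kappa^2\bigl(|\hat s'|+|\hat r'|\bigr).
\end{equation*}
The sets $\hat t\times\hat s'\times\hat r'$ are pairwise disjoint, so
we obtain at least $3\kappa^2\Phi_0/16$ triples and can apply
Lemma~\ref{le:Phi0}. The last claim follows from the symmetry of $P$.
\end{proof}

\paragraph{Removing the truncation}
The product of two matrices supported in $P$ need not be an
$\mathcal{H}$-matrix, so truncation may destroy its entries in $P$. We
protect them by scaling, in the spirit of approximate bilinear
algorithms \cite{BI80}. For $0<\epsilon\leq1$, let $D$ be the diagonal
matrix with entries $\epsilon^{\lambda(i)}$, and let
$\tau:=\epsilon^{p+1}$.

\begin{theorem}[Reduction]\label{th:reduction}
Let $m\geq8$, let $X$ and $Y$ be supported in $P$, and fix $C$. The
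following statements hold as $\epsilon\to0$.
\begin{enumerate}
  \item If $Z$ is a $C$-quasi-optimal product of $DX$ and $Y$, then
    $D^{-1}Z=XY+\Ord(\epsilon)$ on $M$.
  \item Let $X$ be strictly lower and $Y$ strictly upper triangular. If
    $L,R$ is a $C$-quasi-optimal factorization of $G:=I+\tau(DX+Y)$,
    then
    \begin{equation*}
      \tau^{-2}D^{-1}(G+I-L-R)=XY+\Ord(\epsilon)\qquad\text{on } M.
    \end{equation*}
\end{enumerate}
If $X,YD$ take the place of $DX,Y$ and $D^{-1}$ is applied from the
right, both statements hold on $M^*$.
\end{theorem}
\begin{proof}
The constants in this proof may depend on $X$, $Y$, $C$ and the trees,
but not on $\epsilon$.

Let $b=(t,r)$ be a leaf on level $\ell$. The rows of $(DXY)|_b$ outside
$F_t$ are $\Ord(\epsilon^{\ell+1})$. Since $|F_t|\leq k$, this implies
$e_k((DXY)|_b)=\Ord(\epsilon^{\ell+1})$ and
$(DXY-Z)|_b=\Ord(\epsilon^{\ell+1})$. A row $i\in F_t$ is divided by
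$\epsilon^{\lambda(i)}\geq\epsilon^\ell$, which proves the first
statement.

For the second, we observe that $G$ is an $\mathcal{H}$-matrix, since
diagonal leaves have at most $k$ rows. With $U:=L-I$, $V:=R-I$ and
$N:=G-LR$ we have
\begin{equation}\label{eq:UV}
  U+V=\tau(DX+Y)-UV-N.
\end{equation}
We claim that
\begin{equation}\label{eq:firstorder}
  U=\tau DX+\Ord(\tau^2),\qquad V=\tau Y+\Ord(\tau^2).
\end{equation}
Assume that this holds for the columns of $U$ and the rows of $V$ with
indices less than $j$. Let $i\geq j$, and let $b$ be a leaf containing
$(i,j)$ or $(j,i)$. Then $\Jdx_b\subseteq[1:j-1]$, so
$T_b=G|_b+\Ord(\tau^2)$, and quasi-optimality gives
$N|_b=\Ord(\tau^2)$. By assumption, $(UV)_{ji}=\Ord(\tau^2)$, so
(\ref{eq:UV}) yields $V_{ji}=\tau Y_{ji}+\Ord(\tau^2)$, and in
particular $V_{jj}=\Ord(\tau^2)$. For $i>j$, we have
$(UV)_{ij}=U_{ij}V_{jj}+\Ord(\tau^2)$ and obtain
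$U_{ij}(1+V_{jj})=\tau(DX)_{ij}+\Ord(\tau^2)$. This proves
(\ref{eq:firstorder}) by induction.

For an off-diagonal leaf $b=(t,r)$ on level $\ell$, we now find
\begin{equation*}
  T_b=G|_b-\tau^2(DX)|_{\hat t\times\Jdx_b}Y|_{\Jdx_b\times\hat r}
      +\Ord(\tau^3).
\end{equation*}
The first term and the rows $F_t$ of the second are supported in $P$,
so their sum has rank at most $k$. Everything else is
$\Ord(\tau^2\epsilon^{\ell+1})$, because $\tau\leq\epsilon^{\ell+1}$.
Hence $N|_b=\Ord(\tau^2\epsilon^{\ell+1})$. In diagonal leaves, we have
$e_k(T_b)=0$ and thus $N|_b=0$. It follows that
\begin{equation*}
  (G+I-L-R)|_b=(UV+N)|_b
  =\tau^2(DXY)|_b+\Ord(\tau^2\epsilon^{\ell+1})
\end{equation*}
in all leaves, and we divide the rows $F_t$ as before.

If $Y$ is scaled instead of $X$, the proof of (\ref{eq:firstorder}) is
unchanged, and the columns $F_r$ replace the rows $F_t$.
\end{proof}

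Two runs of a quasi-optimal algorithm and $\Ord(|P|)\subseteq\Ord(S)$
further operations therefore give the entries of $XY$ in $P$ to any
desired accuracy.

A \emph{subtraction-free circuit} is a straight-line program that uses
variables, non-negative constants, additions and multiplications. For
dense products, the following argument is classical, cf.\
\cite{JESN82}.

\begin{theorem}[Subtraction-free complexity]\label{th:lower}
Let $m\geq8$. A subtraction-free circuit that computes the entries of
$XY$ in $P$ from matrices $X,Y$ supported in $P$ needs at least
$3\kappa^2\Phi/64$ multiplications. If $X$ is strictly lower and $Y$
strictly upper triangular, it needs at least $\kappa^2\Phi/64$.

The first bound also holds for every subtraction-free circuit that
computes $(XY)|_b\Omega_b$ and $\Psi_b^*(XY)|_b$ for all $b\in\lfII$
from the factors of two general $\mathcal{H}$-matrices and from general
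test matrices with at least $2\kappa$ columns.
\end{theorem}
\begin{proof}
Let $x_{ij}y_{jl}$ be a monomial of an output $z_{il}$. Starting at
this output, we walk backwards through gates that contain this monomial
and all of whose monomials occur in $z_{il}$. At an addition, one of
the operands has both properties, since nothing cancels. At a
multiplication, either one operand contains $x_{ij}y_{jl}$ and the
other has a positive constant term, so that we can continue, or the
gate computes $fg$, where $f$ contains the monomial $x_{ij}$ and $g$
contains $y_{jl}$. The walk cannot end at an input, so it reaches a
gate of the latter kind.

Assume that the walk for $x_{i'j'}y_{j'l'}$ ends at the same gate. Then
$x_{i'j'}$ cannot occur in $g$, since $x_{ij}x_{i'j'}$ does not occur
in $z_{il}$. So $f$ contains $x_{i'j'}$ and $g$ contains $y_{j'l'}$.
Both $x_{i'j'}y_{j'l'}$ and $x_{ij}y_{j'l'}$ therefore occur in
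$z_{il}$, which forces $(i',j',l')=(i,j,l)$. Each triple counted in
Lemma~\ref{le:count} thus has its own multiplication. In the triangular
case, this holds for the triples with $j<i$ and $j<l$.

For the last statement, we substitute the factors of matrices supported
in $P$. For $b=(t,r)$, we fill $\Psi_b$ and $\Omega_b$ with the unit
vectors for $F_t$ and $F_r$, padded by zeros. The outputs then include
all entries of $XY$ in $P$.
\end{proof}

If $m$ is comparable to $k$, so is $\kappa$, and these bounds match
Theorem~\ref{th:work} up to a constant factor.

\section{Complexity for general block trees and point sets}

It remains to express $\Phi$ by more familiar quantities. We define the
\emph{density} of the block tree by
\begin{equation*}
  \delta:=\max_{\emptyset\neq\Jdx\subseteq\Idx}\frac{w_\Jdx}{|\Jdx|},
  \qquad
  w_\Jdx:=\sum_{\substack{(t,s)\in\lfII\\
                          \hat t\cup\hat s\subseteq\Jdx}}w(t,s).
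\end{equation*}
It is a weighted counterpart of the arboricity of a graph. Unlike
$\Csp$, it can remain small if a few clusters belong to very many
blocks.

\begin{theorem}[Estimates for $\Phi$]\label{th:density}
For every symmetric block tree with $n\geq k$, we have
\begin{equation*}
  n\log_2^2(n/k)\leq\Phi\leq\tfrac12\delta w\leq\tfrac12\delta^2n,
  \qquad
  \delta\leq\min\bigl\{2\Csp(p+1),\sqrt{2w/m}\bigr\}.
\end{equation*}
In particular, $k^2\Phi\leq\sqrt{k/(2m)}\,S^{3/2}$.
\end{theorem}
\begin{proof}
Let $\sigma_i$ be the number of leaves that meet row $i$. By symmetry,
$\sum_i\sigma_i=w/2$.

Let $(i,j)$ be an entry of a leaf $b$, and consider the triangles
$(t,s,r)$ counted by $\mu(b)$. Their clusters $r$ are disjoint, and
each block $(t,r)$ contains a leaf that meets row $i$. Hence
$\mu(b)\leq\sigma_i$. The blocks $(s,r)$ give $\mu(b)\leq\sigma_j$ in
the same way. If $\mu(b)\geq\nu$, both clusters of $b$ are therefore
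contained in $\mathcal{K}_\nu:=\{i : \sigma_i\geq\nu\}$, and
(\ref{eq:Phi_mu}) yields
\begin{equation*}
  \Phi=\sum_{\nu\geq1}\sum_{\substack{b\in\lfII\\ \mu(b)\geq\nu}}w(b)
  \leq\delta\sum_{\nu\geq1}|\mathcal{K}_\nu|
  =\delta\sum_{i\in\Idx}\sigma_i=\tfrac12\delta w.
\end{equation*}
Choosing $\Jdx=\Idx$ shows $w\leq\delta n$.

For every $\Jdx$, we have
$w_\Jdx\leq2\sum_{i\in\Jdx}\sigma_i\leq2\Csp(p+1)|\Jdx|$. Due to
$|\hat t|+|\hat s|\leq2|\hat t|\,|\hat s|/m$, we also have
\begin{equation*}
  w_\Jdx\leq\min\{w,2|\Jdx|^2/m\}\leq|\Jdx|\sqrt{2w/m}.
\end{equation*}
This proves the bounds for $\delta$, and the last claim follows with
$S=kw$.

For the lower bound, we fix $i\in\Idx$. Let $u_0,\ldots,u_q$ be the
clusters containing $i$, from the root to the leaf, and let
$a_\ell:=|\sons(u_\ell)|-1$ and $d_i:=a_0+\ldots+a_{q-1}$. For each of
the $a_\ell$ brothers $s$ of $u_{\ell+1}$, the block $(u_{\ell+1},s)$
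contains a leaf $b$ that meets row $i$. Consider the triangles
$(u_{\ell+1},s,r)$ with $r\in\sons(u_\ell)$, and the triangles
$(u_j,u_j,r)$ with $1\leq j\leq\ell$ and a brother $r$ of $u_j$. Their
third clusters are disjoint, and each has a terminal descendant that is
counted by $\mu(b)$. Thus $\mu(b)\geq a_0+\ldots+a_\ell$. By symmetry,
\begin{equation*}
  \Phi=2\sum_{(t,s)\in\lfII}\mu(t,s)|\hat t|
  \geq\sum_{i\in\Idx}2\sum_{\ell<q}a_\ell(a_0+\ldots+a_\ell)
  \geq\sum_{i\in\Idx}d_i^2,
\end{equation*}
where $q$ and $a_\ell$ depend on $i$. We have
$2^{-d_i}\leq\prod_{\ell<q}|\sons(u_\ell)|^{-1}$, and these products
add up to one over the leaves of $\ctI$. Hence $\sum_i2^{-d_i}\leq k$.
By convexity, the mean of the $d_i$ is at least $\log_2(n/k)$, and the
Cauchy--Schwarz inequality completes the proof.
\end{proof}

The estimate (\ref{eq:known}) is thus a special case of
Theorem~\ref{th:work}. The bound by $S^{3/2}$ is attained if the
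leaves of the block tree are $N^2$ blocks of size $m\times m$, since
then $w=2mN^2$ and $\Phi=2mN^3$.

\paragraph{Arbitrary point sets}
Let $n>k\geq2$, and let $x_1,\ldots,x_n\in[0,1]^d$ be different points.
Diameters and distances of clusters refer to their points. For a fixed
$\eta>0$, we call $(t,s)$ \emph{admissible} if $t\neq s$ and
\begin{equation}\label{eq:adm}
  \min\{\diam(t),\diam(s)\}\leq\eta\dist(t,s).
\end{equation}

The Hilbert curve is a surjection $h:[0,1]\to[0,1]^d$ that preserves
the Lebesgue measure and satisfies
$\|h(\xi)-h(\zeta)\|_2\leq C_h|\xi-\zeta|^{1/d}$ with a constant $C_h$
depending only on $d$, cf.\ \cite{HEOW16}. For $d=1$, it is the
identity. We number the points so that $x_i=h(\xi_i)$ with
$\xi_1<\ldots<\xi_n$.

We construct $\ctI$ by halving $\Idx$ as evenly as possible
$p:=\lceil\log_2(n/k)\rceil$ times. The sizes of the clusters on one
level then differ by at most one, and the leaves have between
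$\lfloor k/2\rfloor$ and $k$ indices. The block tree is obtained by
subdividing all inadmissible blocks on the levels less than $p$. We do
not count the work for setting up the trees.

\begin{theorem}[Arbitrary point sets]\label{th:points}
For these trees, we have $\delta\leq12C_1p$ with
$C_1:=(2C_h(2+1/\eta))^d$, regardless of the positions of the points.
For fixed $d$ and $\eta$, an $\mathcal{H}$-matrix takes $\Ord(knp)$
units of storage, and our multiplication and LR factorization take
$\Ord(k^2np^2)$ operations.

For $d=1$, every $\eta>0$ and every $n=k2^p$ with $p\geq1$, there are
points for which the multiplication and the LR factorization of
\cite{BO19} each take at least $kn^2/2$ operations on the same trees.
\end{theorem}
\begin{proof}
For a cluster $t$, let $K_t$ be the smallest interval containing
$\xi_i$ for all $i\in\hat t$. The intervals on one level are disjoint,
and those of non-leaf clusters have positive length. We say that a
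subdivided block is \emph{owned} by its cluster with the shorter
interval, and by its row cluster if the lengths are equal.

Fix a non-leaf cluster $t$ and $i\in\hat t$, and let
$\varrho:=C_h|K_t|^{1/d}\geq\diam(t)$. Let $(t,s)$ be a subdivided
block with $|K_s|\geq|K_t|$. It is inadmissible, so
$\dist(t,s)\leq\varrho/\eta$, and there is a $j\in\hat s$ with
$\|x_j-x_i\|_2\leq(1+1/\eta)\varrho$. We choose a subinterval of $K_s$
of length $|K_t|$ that contains $\xi_j$. The curve maps it into the
ball of radius $(2+1/\eta)\varrho$ around $x_i$. The preimage of this
ball has measure at most $C_1|K_t|$, and the subintervals for different
$s$ are disjoint. Hence there are at most $C_1$ such clusters $s$, and
by symmetry $t$ owns at most $2C_1$ blocks.

We charge a non-root block to its row cluster if its father is owned by
the father's row cluster, and to its column cluster otherwise. A
cluster $u$ is then charged with at most $4C_1$ blocks. Each leaf among
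them has weight at most $3|\hat u|$. The leaves counted in $w_\Jdx$ are
charged to clusters contained in $\Jdx$, and these are disjoint on each
of the levels $1,\ldots,p$. Therefore $w_\Jdx\leq12C_1p|\Jdx|$. The
bounds for storage and work follow from Theorems~\ref{th:work} and
\ref{th:density}.

For the second statement, we choose
\begin{equation*}
  x_j:=\frac jn,\qquad
  x_{n/2+j}:=\frac12+\frac{(\eta+2)^{j-n/2}}{n}
  \qquad\text{for all } j\in[1:n/2].
\end{equation*}
Let $t_1<t_2$ be the sons of the root. Let $r$ be a descendant of
$t_2$ with first point $1/2+y$, and let $s$ be the cluster on the same
level that contains the point $1/2$. Since all clusters have at least
two points, we have
\begin{equation*}
  \diam(s)\geq1/n\geq\diam(r)\geq(\eta+1)y>\eta\dist(s,r),
\end{equation*}
so $(s,r)$ and $(r,s)$ are inadmissible. Now let $s$ be the leaf
containing $1/2$. For all leaves $t,r$ below $t_2$, the triple
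$(t,s,r)$ belongs to the product tree of \cite{BO19} and descends from
$(t_2,t_1,t_2)$. There are $(n/(2k))^2$ of these triples, and each
leads to a product of two $k\times k$ matrices that takes at least
$2k^3$ operations. The multiplication for $(t_2,t_1,t_2)$ is part of
both the full multiplication and the LR factorization.
\end{proof}

The lower bound in Theorem~\ref{th:density} shows that, for fixed $d$
and $\eta$ and for $n\geq2k$, no other choice of a cluster tree and a
symmetric block tree can reduce $\Phi$ by more than a constant factor.

\end{document}
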